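\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\OT}{\overline{\Omega_T}}
\newcommand{\V}{\mathcal V}
\newcommand{\Du}{\mathcal H}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Controllability via chemotactic sensitivity]{Global controllability of the cell density in the Keller--Segel model via the chemotactic sensitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the fully parabolic Keller--Segel system in a smooth bounded domain of $\R^N$, $N\ge2$, when the only control is the scalar sensitivity $f(x,t)$ in the flux $fu\nabla v$. Controls act in the whole domain and are bounded, but no bound is prescribed. The initial state has positive mass and is not spatially homogeneous. Without logistic damping, attraction alone ($f\ge0$) steers the cell density exactly, in any time, to every positive target of the right mass in the range of the Neumann heat semigroup. If $f$ may change sign, then, with or without damping, every continuous nonnegative path that starts at the initial density and obeys the mass balance is a uniform limit of controlled densities. For the logistic model with signal decay and $f\ge0$, approximate controllability fails in small time when the initial density is positive and the initial signal is nonconstant. In that model every continuous nonnegative target with mean at most the carrying capacity is nevertheless approached as the horizon tends to infinity. The main construction breaks the population into small aggregates, which are then carried along prescribed curves by the signal they produce.
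\end{abstract}
\maketitle

\section{Introduction, problem formulation and main results}

This section sets up the control problem, states four theorems, explains the mechanism behind them and compares them with earlier work.

\subsection{Mathematical formulation of the problem}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^\infty$ boundary, and put $\Omega_T=\Omega\times(0,T)$. Simpor\'e, Warma and Yapu \cite{SWY} proposed the control system
\begin{equation}\label{KS}
\begin{cases}
\partial_tu-D_u\Delta u+\nabla\cdot(fu\nabla v)=R(u):=ru-\mu u^2&\text{in }\Omega_T,\\
\partial_tv-D_v\Delta v+\alpha v=\beta u&\text{in }\Omega_T,\\
\partial_\nu u=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0,\quad v(0)=v_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here
\begin{itemize}
\item $u$ is the density of cells and $v$ is the signal that they secrete;
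\item the scalar sensitivity $f=f(x,t)$ is the control;
\item $D_u,D_v,\beta>0$, $\mu\ge0$ and $\alpha,r\in\R$ are constants.
\end{itemize}
For $N=2$ and box constraints on $f$, the paper \cite{SWY} studies the minimization of a cost that measures the distance of $u$ from a desired path and from a terminal target. Its two simulations use $f\ge0$ and leave relative terminal errors of about $17\%$ (for $r=\mu=0$) and $6\%$ (for $r,\mu>0$). We address the question underneath that problem: which targets and which paths can the sensitivity produce at all?

Two obstructions are immediate. If $u_0$ and $v_0$ are both constant, the solution stays homogeneous and $f$ has no effect. We therefore always assume that
\begin{equation}\label{data}
0\le u_0\in C(\Ob),\quad 0\le v_0\in C^1(\Ob),\quad m_0:=\int_\Omega u_0>0,\quad u_0,v_0\text{ are not both constant}.
\end{equation}
Next, the density $\rho=u$ satisfies the mass balance
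\begin{equation}\label{mass}
\int_\Omega\rho(t)=m_0+\int_0^t\!\!\int_\Omega R(\rho),\qquad 0\le t\le T.
\end{equation}
Hence $\int_\Omega u(T)\le M(T)$, where $M'=rM-\mu M^2/|\Omega|$ and $M(0)=m_0$. Equality holds if $\mu=0$.

\subsection{Statement of the main results}
Let $S(t)=e^{t\Delta}$ be the Neumann heat semigroup. The signal generated by a density $\rho$ is
\[
\V[\rho](t)=e^{-\alpha t}S(D_vt)v_0+\beta\int_0^te^{-\alpha(t-s)}S(D_v(t-s))\rho(s)\,ds .
\]

\begin{definition}
A \emph{trajectory} with control $f\in L^\infty(\Omega_T)$ is a pair $(u,v)$ such that $v=\V[u]$ and $u\in C(\OT)\cap L^2(0,T;H^1(\Omega))$ is a weak solution of the problem for $u$ in \eqref{KS}. The set of final densities $u(T)$ of trajectories is $\mathcal R_T$. Those obtained with $f\ge0$ form $\mathcal R_T^+$.
\end{definition}

By the usual energy estimates, a trajectory is nonnegative and is determined by its control. For the controls that we construct, existence up to time $T$ is part of the conclusion. The principal result is the following.

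\begin{theorem}[Exact controllability by attraction]\label{T1}
Assume \eqref{data} and $\mu=0$, and let $T>0$. Let $w\in S(s)L^2(\Omega)$ for some $s>0$, with $w>0$ on $\Ob$ and $\int_\Omega w=e^{rT}m_0$. Then $w\in\mathcal R_T^+$.
\end{theorem}

The targets include the constant of that mass and all positive finite sums of Neumann eigenfunctions of that mass. The proof rests on the next theorem, which also determines the closure of the set of reachable pairs $(u(T),v(T))$.

\begin{theorem}[Weak tracking by attraction]\label{T2}
Assume \eqref{data} and $\mu=0$, and let $T>0$. Let $0\le\rho\in C(\OT)$ and $0\le w\in C(\Ob)$ satisfy $\int_\Omega\rho(t)=e^{rt}m_0$ for all $t$ and $\int_\Omega w=e^{rT}m_0$. There are trajectories $(u_n,v_n)$ with controls $0\le f_n\in C_c^\infty(\Omega_T)$ such that
\[
u_n\rightharpoonup\rho\ \text{ as measures on }\OT,\qquad u_n(T)\to w\ \text{ in }C(\Ob),\qquad v_n(T)\to\V[\rho](T)\ \text{ in }C^1(\Ob).
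\]
\end{theorem}

When repulsion is also allowed, the tracking is uniform and damping is no obstacle.

\begin{theorem}[Uniform tracking by signed sensitivities]\label{T3}
Assume \eqref{data} and $\mu\ge0$, and let $T>0$. A function $\rho\in C(\OT)$ is a uniform limit of densities of trajectories with controls in $C_c^\infty(\Omega_T)$ if and only if $\rho\ge0$, $\rho(0)=u_0$ and \eqref{mass} holds. If $\mu>0$, the closure of $\mathcal R_T$ in $C(\Ob)$ is $\{w\ge0:\int_\Omega w\le M(T)\}$.
\end{theorem}

In the remaining case the sign of the control matters.

\begin{theorem}[Attraction with logistic damping]\label{T4}
Assume \eqref{data} and $\alpha,r,\mu>0$.
\begin{enumerate}
\item[(a)] Suppose that $u_0>0$ and that $v_0$ is not constant. There are $T_*>0$ and $0<w\in C(\Ob)$ such that, for all $T\in(0,T_*]$, we have $\int_\Omega w<M(T)$ and $w$ is not in the $L^1$ closure of $\mathcal R_T^+$.
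\item[(b)] If $0\le w\in C(\Ob)$ and $\int_\Omega w\le|\Omega|r/\mu$, then $\dist_{C(\Ob)}(w,\mathcal R_T^+)\to0$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The mass condition in (b) is necessary, since $M(T)\to|\Omega|r/\mu$. In terms of \cite{SWY}, Theorem \ref{T1} says that some control in the box $[0,\xi_2]$ has zero terminal error once $\xi_2$ is large enough. We do not estimate how large. Exact controllability is proved only for $\mu=0$ and only for the density. The final signal cannot be arbitrary, because $v(T)\ge e^{-\alpha T}S(D_vT)v_0$.
\end{remark}

\subsection{Novelty, motivation and background}
A sensitivity $f\ge0$ moves cells along one family of curves, the gradient lines of $v$, and only uphill. It does nothing at the critical points of $v$, and in a short time $v$ changes little in $L^1$. One might conclude that cells cannot be moved quickly downhill, or from one gradient line to another. Theorems \ref{T1} and \ref{T2} show that they can, because the cells produce the signal themselves.

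The proof uses two facts. First, $\Omega$ has finite volume, so the flux of $\nabla v$ through a thin tube of gradient lines becomes arbitrarily small somewhere downstream. Cells parked there create a gradient stronger than the ambient one, and can be made to collapse into many small aggregates. Second, an aggregate of radius $\e$ produces a confining gradient of order $\e^{1-N}$, whereas its wake at bounded speed opposes this by at most $O(\e^{2-N}|\log\e|)$. It can therefore be held in a ball whose centre follows any Lipschitz curve. Theorem \ref{T3} has a different mechanism: an oscillating sensitivity and the oscillation that it induces in $v$ produce a mean flux transversal to $\nabla v$.

Several techniques are borrowed. Short large controls that generate transport flows appear in \cite{BP}. The scheme of global approximate control followed by local exact control is used for a bilinear heat equation in \cite{DPU}. Our local argument follows Lebeau and Robbiano \cite{LR}, treats the quadratic error by an iteration in the spirit of \cite{ACU}, and is applied along a specially built trajectory, as in the return method \cite{Coron}. Producing a prescribed term as the mean of a product of oscillations goes back to Nash \cite{Nash}; see \cite{IV} for active scalars. The instantaneous absorption of concentrated mass used in Section \ref{sec6} is the phenomenon found by Brezis and Friedman \cite{BF}.

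\subsection{Existing results on controlled Keller--Segel systems}
Bilinear optimal control through the signal equation is studied in \cite{Braz}. Local controllability by a source term is proved by Guo and Zhang \cite{GZ}, Chaves-Silva and Guerrero \cite{CG}, and Tao and Zhang \cite{TZ}. Tao and Yang \cite{TY} recently obtained small-time global exact controllability to positive trajectories for a chemotaxis--fluid system, with boundary controls on the cells, the signal and the velocity. All these controls add or remove matter, which the control in \eqref{KS} cannot do.

The closest results on control through a drift concern the Fokker--Planck equation. The one-dimensional case is treated in \cite{EKB,ACU}. Duprez and Lissy \cite{DL} prove local controllability to trajectories with a localized vector drift. They reduce the number of its components under a rank condition, and show by an example that the reduction can fail. In \eqref{KS} there is a single component, its direction is dictated by the state, and its sign may be constrained. We know of no earlier controllability theorem, local or global, for control through the sensitivity.

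\subsection{Structure of the paper}
Section \ref{sec2} collects known facts. Sections \ref{sec3} and \ref{sec4} prove Theorems \ref{T2} and \ref{T1}, in that order. Sections \ref{sec5} and \ref{sec6} prove Theorems \ref{T3} and \ref{T4}. A technical lemma is proved in the appendix.

\section{Notations, functional setup and some known results}\label{sec2}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\langle g\rangle$ for the mean of $g$ over $\Omega$, and $X_\#$ for the push-forward of measures by a map $X$. The Neumann eigenpairs of $-\Delta$ are $(\lambda_j,e_j)$, with $0=\lambda_0<\lambda_1\le\cdots$ and $(e_j)$ orthonormal. We fix a smooth nondecreasing $\Theta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$.

\subsection*{Heat kernel}
Let $p_t$ be the kernel of $S(t)$ and $G_t(x)=(4\pi t)^{-N/2}e^{-|x|^2/4t}$. For compact $E\subset\Omega$, bounded $t$ and $k\le2$,
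\begin{equation}\label{ker}
\sup_{x\in\Ob,\,y\in E}\big|\nabla_x^k\big(p_t(x,y)-G_t(x-y)\big)\big|\le Ce^{-c/t},\qquad
\|\nabla^kS(t)h\|_{L^\infty(E)}\le Ct^{-k/2}\|h\|_\infty .
\end{equation}
For $k\le1$ the second bound holds on all of $\Ob$. The first follows from Schauder estimates \cite{LSU}, because the difference is caloric, vanishes at $t=0$ and has exponentially small Neumann data.

\subsection*{Free solutions}
Solutions with $f=0$ are called \emph{free}. They are global. For $t>0$ they are real analytic in $x\in\Omega$ \cite{Fr}, and they are \emph{smooth states}, by which we mean
\[
u,v\in C^\infty(\Ob),\qquad u>0\text{ on }\Ob,\qquad\partial_\nu u=\partial_\nu v=\partial_\nu\Delta v=0 .
\]
If $v(t)$ were constant in $x$ for all small $t$, the second equation would contradict \eqref{data}. By continuity and analyticity,
\begin{equation}\label{ae}
\text{there are time intervals arbitrarily close to $0$ on which }\nabla v(t)\ne0\text{ a.e. in }\Omega .
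\end{equation}
Free evolution preserves \eqref{data}. This is backward uniqueness \cite{Gh} for the inequality $\|\partial_tU-D\Delta U\|_2\le C\|U\|_2$, applied to $u-\langle u\rangle$, or to $v-\langle v\rangle$ when $u_0$ is constant.

\subsection*{Maximal regularity}
For $D>0$ let $\Du g(t)=\int_0^tS(D(t-s))g(s)\,ds$. For $1<p<\infty$ and $\gamma\ge1$ let $|g|_\gamma=\|e^{-\gamma t}g\|_{L^p(\Omega_T)}$. With $C$ independent of $\gamma$ \cite{DHP},
\begin{equation}\label{MR}
\begin{gathered}
\gamma|\Du g|_\gamma+\gamma^{1/2}|\nabla\Du g|_\gamma+|\nabla^2\Du g|_\gamma\le C|g|_\gamma,\\
\gamma^{1/2}|\Du\partial_ig|_\gamma+|\Du\partial_i\partial_jg|_\gamma\le C|g|_\gamma\qquad\text{if $g=0$ near }\partial\Omega .
\end{gathered}
\end{equation}
The second line is dual to the first. For $p>N+2$, the maps $g\mapsto\Du g$ and $F\mapsto\Du\nabla\cdot F$ are bounded from $L^p(\Omega_T)$ into a H\"older space on $\OT$ \cite{LSU}. Divergences are understood weakly, with no flux through $\partial\Omega$.

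\subsection*{Spectral inequality}
For a ball $B\subset\Omega$ and $\Lambda\ge1$, \cite[Theorem 1]{BM} gives
\begin{equation}\label{spec}
\|\varphi\|_2\le e^{C\sqrt\Lambda}\|\varphi\|_{L^1(B)},\qquad\varphi\in\operatorname{span}\{e_j:\lambda_j\le\Lambda\}.
\end{equation}

\subsection*{The control $J=fu$}
It is convenient to replace the first equation of \eqref{KS} by
\begin{equation}\label{J}
\partial_tu-D_u\Delta u+\nabla\cdot(J\nabla v)=R(u).
\end{equation}
Let $J$ be bounded, and let $R$ be modified outside a bounded set, if necessary, so as to be globally Lipschitz. By the estimates above the system is then globally well posed. Its solution is Lipschitz in the data for the norm of $C(\Ob)\times W^{1,\infty}(\Omega)$, with a constant that depends on $J$ only through $\|J\|_{L^\infty}$. If $u>0$ on $\supp J$ and $u$ stays where $R$ is unmodified, we obtain a trajectory with control $f=J/u$.

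\begin{lemma}\label{jump}
Let $(u,v)$ be a smooth state, let $0\le J\in C_c^\infty(\Omega)$, and suppose that $u^+:=u-\nabla\cdot(J\nabla v)>0$ on $\Ob$. For small $\tau>0$ there are nonnegative controls in $C_c^\infty(\Omega_\tau)$ that steer $(u,v)$ in time $\tau$ to states converging uniformly to $(u^+,v)$ as $\tau\to0$.
\end{lemma}

The proof is in Appendix \ref{app}.

\section{Proof of Theorem \ref{T2}}\label{sec3}

In this section and the next, $\mu=0$. Replacing $(u,v,f,\alpha)$ by $(e^{-rt}u,e^{-rt}v,e^{rt}f,\alpha+r)$, we also assume $r=0$. The free solution with data $(\pi,v)$, where $\pi$ is a measure, is
\begin{equation}\label{free}
\Big(S(D_ut)\pi,\ \ e^{-\alpha t}S(D_vt)v+\beta\int_0^te^{-\alpha(t-s)}S\big(D_v(t-s)+D_us\big)\pi\,ds\Big).
\end{equation}
For $t>0$ it depends continuously, in $C^\infty(\Ob)$, on $t$, on $v\in C(\Ob)$ and on $\pi$ in the weak topology.

\subsection{An auxiliary impulsive system}
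At a smooth state the field $\nabla v$ is tangent to $\partial\Omega$. Its flow $\Phi_s$ is therefore complete and preserves $\Omega$.

\begin{definition}
A \emph{jump} from a smooth state $(u,v)$ keeps $v$ and replaces $u$ by the measure $\sum_i(X_i)_\#(u_i\,dx)$. Here $u=\sum_iu_i$ is a finite sum of nonnegative functions, and $X_i(x)=\Phi_{\theta_i(x)}(x)$ with $\theta_i:\Omega\to[0,\infty]$ Borel. The value $\infty$ is allowed where the orbit converges. An \emph{impulsive trajectory} on $[0,T]$ has finitely many jumps, at distinct times in $(0,T)$, and is free between them.
\end{definition}

\begin{lemma}\label{real}
Every impulsive trajectory is the limit, in $C^2(\Ob)$ at each positive time that is not a jump time, of trajectories with controls $0\le f_n\in C_c^\infty(\Omega_T)$.
\end{lemma}

\begin{proof}
Consider one jump. Truncate and discretize the $\theta_i$, and split the $u_i$ accordingly. Up to an error that is small in the weak topology, we may then take the $\theta_i$ to be finite constants. Approximate $u_i$ in $L^1$ by $0\le\phi_i\in C_c^\infty(\Omega)$ with $\sum\phi_i<u$, and set
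\[
J=\sum_i\int_0^{\theta_i}(\Phi_s)_\#\phi_i\,ds\in C_c^\infty(\Omega),\qquad J\ge0.
\]
The continuity equation gives $u-\nabla\cdot(J\nabla v)=u-\sum\phi_i+\sum(\Phi_{\theta_i})_\#\phi_i>0$, and this function is weakly close to the result of the jump. Both properties persist, with the same $J$, for smooth states that are $C^2$ close to $(u,v)$.

Suppose that the approximating states converge in $C^2$ just before the jump. Lemma \ref{jump} and a diagonal choice give controls on intervals of vanishing length, after which the densities converge weakly to the result of the jump and the signals converge uniformly. By \eqref{free}, the states then converge in $C^2$ up to the next jump. We conclude by induction.
\end{proof}

Mass is conserved, so the densities in Lemma \ref{real} also converge as measures on $\OT$. It thus suffices to prove Theorem \ref{T2} for impulsive trajectories.

\subsection{Formation of aggregates}
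We first find surfaces on which the available mass is large compared with the gradient of the signal.

\begin{lemma}\label{sheet}
Let $(u,v)$ be a smooth state with $\nabla v\ne0$ a.e., and let $H,\delta>0$. There are finitely many functions $u_l\ge0$ with $\sum u_l\le u$ and $\int(u-\sum u_l)<\delta$, cubes $Q_l\subset\R^{N-1}$, open intervals $I_l$, constants $\sigma_l>0$ and smooth maps $\psi_l:Q_l\times I_l\to\Omega$ with relatively compact images, such that:
\begin{enumerate}
\item[(i)] $v(\psi_l(y,c))=c$, and each $\psi_l(\cdot,c)$ is bi-Lipschitz with constant $2$;
\item[(ii)] $|\nabla v|\le\sigma_l/H$ on the image of $\psi_l$;
\item[(iii)] the forward orbit of $u_l\,dx$-a.e.\ point $x$ contains an arc $\psi_l(y(x),I_l)$, and $y_\#(u_l\,dx)=\sigma_l\,dy$ on $Q_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Discard a small mass and use a partition of unity. It then suffices to treat, in place of $u$, a function $0\le\phi\in C_c^\infty(\Omega)$ supported in $\{\Phi_s\xi:\xi\in\Sigma,\ -1<s<0\}$, where $\Sigma$ is an open piece of a level set on which $\nabla v\ne0$.

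Since $v$ increases along orbits, the map $(\xi,s)\mapsto\Phi_s\xi$ is injective on $\Sigma\times\R$. Its Jacobian $j>0$ therefore satisfies $\int_\Sigma\int_\R j\le|\Omega|$, and so
\[
\liminf_{s\to\infty}j(\xi,s)=0\qquad\text{for a.e. }\xi\in\Sigma .
\]
The projection of $\phi\,dx$ to $\Sigma$ along orbits has the continuous density $\kappa(\xi)=\int\phi(\Phi_s\xi)j(\xi,s)\,ds$. For a.e.\ $\xi$ with $\kappa(\xi)>0$ we can choose $s>0$ with $\kappa(\xi)>2Hj(\xi,s)$. Put $z=\Phi_s\xi$.

Parametrize the level set through $z$ as a graph over its tangent plane, with coordinate $y$, and continue along orbits to the nearby levels. This defines $\psi(y,c)$. The map along orbits from $\Sigma$ to the level set through $z$ has area Jacobian $j(\xi,s)/|\nabla v(z)|$ at $\xi$. In the coordinate $y$, the projection of $\phi\,dx$ thus has a continuous density whose value at $z$ is
\[
\kappa(\xi)|\nabla v(z)|/j(\xi,s)>2H|\nabla v(z)| .
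\]
Given $\delta'>0$, on a small neighbourhood this density lies between a constant $\sigma$ and $(1+\delta')\sigma$, and (i) and (ii) hold.

Finitely many of the corresponding neighbourhoods in $\Sigma$ carry all but $\delta'$ of the mass. Choose disjoint compact subsets of them that carry all but $2\delta'$. Cover each subset by non-overlapping cubes in its own coordinate $y$, so small that cubes of different subsets correspond to disjoint parts of $\Sigma$. On the tube of orbits over each cube, multiply $\phi$ by the ratio of $\sigma$ to the projected density. This gives the $u_l$.
\end{proof}

\begin{proposition}\label{atoms}
Let $(u,v)$ be a smooth state with $\nabla v\ne0$ a.e., and let $\delta>0$. A jump, a free phase of length less than $\delta$ and a second jump lead to a state
\begin{equation}\label{atomic}
\Big(\sum_{i=1}^nm_i\delta_{a_i}+h,\ v_*\Big),\qquad 0<m_i<\delta,\quad 0\le h\in L^\infty(\Omega),\quad\int_\Omega h<\delta,
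\end{equation}
in which the $a_i\in\Omega$ are distinct nondegenerate local maxima of $v_*$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The model signal.} Let $K=\beta\int_0^1G_{D_v(1-s)+D_us}\,ds$. Then $\nabla K(\zeta)\cdot\zeta<0$ for $\zeta\ne0$, and $\nabla^2K(0)<0$. Fix a small $\delta'>0$, and $A>1$ with $\int_{|\zeta|>A-1}G_{D_u}<\delta'$. There is $\eta_0>0$ such that every field $Z$ with $\|Z-\nabla K\|_{C^1(\overline B_A)}\le\eta_0$ has a zero which attracts all of $B_A$ and at which $DZ$ is negative definite. Indeed, $Z\cdot\zeta<0$ outside a small ball, and $DZ$ is uniformly negative definite inside it.

\textbf{Step 2. The first jump.} Let $\eta>0$ be small and let $L\in\mathbb N$ and $H$ be large, with $L\eta\ge8A$. Apply Lemma \ref{sheet} with $H$ and $\delta'$. To each $l$ and each class in $\mathbb Z^{N-1}/L\mathbb Z^{N-1}$ assign a level in $I_l$, all these levels being different.

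For small $\e$, divide each $Q_l$ into lattice cubes of side $\eta\e$, ignoring the incomplete ones. Move the part of $u_l$ that lies over a lattice cube to the level assigned to the class of that cube. The remaining density, which is bounded by $\|u\|_\infty$, stays where it is.

Each lattice cube yields a measure $\pi_i$ of mass $\bar m_i=\sigma_l(\eta\e)^{N-1}$, supported within $\sqrt N\eta\e$ of the image $z_i$ of its centre. The other measures on the same level have the same mass and are indexed by $k\in\mathbb Z^{N-1}\setminus\{0\}$. The one with index $k$ is at distance at least $L\eta\e|k|/4$ from $z_i$. The distance to measures on other levels is bounded below independently of $\e$.

\textbf{Step 3. The free phase.} Let $v_*$ be the signal after a free phase of length $\e^2$, and put
\[
Z_i(\zeta)=\e^{N-1}\bar m_i^{-1}\nabla v_*(z_i+\e\zeta).
\]
By \eqref{free} and \eqref{ker}, uniformly in $i$ as $\e\to0$,
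\[
\|Z_i-\nabla K\|_{C^1(\overline B_A)}\le C\eta+C\sum_{k\ne0}e^{-c(L\eta|k|)^2}+H^{-1}\eta^{1-N}+o(1),
\]
where $c$ and $C$ depend only on $K$. The first term comes from replacing $\pi_i$ by $\bar m_i\delta_{z_i}$, and the second from the other measures on the same level. The third comes from $\nabla v(z_i)$, by (ii). The term $o(1)$ contains the other levels, the kernel corrections, the factor $e^{-\alpha(t-s)}$, the variation of the old gradient, and the bounded remainder, which contributes $O(\e)$. Choosing $\eta$, then $L$ and $H$, and finally $\e$, we make the right side less than $\eta_0$.

\textbf{Step 4. The second jump.} The balls $B(z_i,A\e)$ are disjoint. By Step 1, each is attracted under $\nabla v_*$ to a nondegenerate maximum $a_i$ inside it. Send $\mathbf 1_{B(z_i,A\e)}S(D_u\e^2)\pi_i$ to $a_i$ and leave the rest in place. For small $\e$ we get $(1-2\delta')\bar m_i\le m_i\le\bar m_i<\delta$. The rest is a bounded function, of mass less than $\delta$ if $\delta'$ is small.
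\end{proof}

\subsection{Transport of aggregates}

\begin{proposition}\label{cage}
Start at time $0$ from a state \eqref{atomic} given by Proposition \ref{atoms}. Let $\xi_i:[0,T']\to\Omega$ be Lipschitz curves with $\xi_i(0)=a_i$ and $\xi_i(t)\ne\xi_{i'}(t)$ for all $t$ and $i\ne i'$. For small $\e$ with $T'/\e^2\in\mathbb N$, jumps can be made at the times $t_k=k\e^2$, $k\ge1$, so that
\[
u(t)\rightharpoonup\sum_im_i\delta_{\xi_i(t)}+S(D_ut)h\qquad\text{as }\e\to0,\text{ for every }t\in[0,T'].
\]
\end{proposition}

\begin{proof}
Put $\ell=|\log\e|$. Constants below do not depend on $\e$ or $k$. We arrange by induction that the density just after $t_k$ is $\sum_i\pi_{i,k}+h_k$, with nonnegative terms satisfying
\begin{equation}\label{ind}
\begin{gathered}
\supp\pi_{i,k}\subset\overline B(\xi_i(t_k),\e),\qquad\pi_{i,k}\big(B(\xi_i(t_k),\e/2)\big)\ge c_0m_i,\\
m_i-|\Omega|k\e^3\le\pi_{i,k}(\Omega)\le m_i,\qquad\|h_k-S(D_ut_k)h\|_\infty\le nk\e^3 .
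\end{gathered}
\end{equation}
The constant $c_0\in(0,1)$ depends only on $N$ and $D_u$, and is given in Step 2. Note that $k\e^3\le T'\e$. The case $k=0$ is clear. Assume \eqref{ind} for all indices below $k$.

\textbf{Step 1. The gradient points inward.} We claim that
\begin{equation}\label{inward}
\nabla v(x,t_k)\cdot\omega<0\qquad\text{for }x=\xi_i(t_k)+d\omega,\quad|\omega|=1,\quad\e\le d\le\ell\e .
\end{equation}
Duhamel's formula and \eqref{ker} give
\begin{equation}\label{split}
\nabla v(x,t_k)=\nabla v_*(x)+O(\sqrt{t_k})-\sum_{j=1}^k\int\kappa_j(x-y)\,(x-y)\,d\pi_{i,k-j}(y),
\end{equation}
where $-\kappa_j(z)z=\beta\int_0^{\e^2}e^{-\alpha(t_j-s)}\nabla G_{D_v(t_j-s)+D_us}(z)\,ds$. In particular
\[
c\,\e^2t_j^{-N/2-1}e^{-C|z|^2/t_j}\le\kappa_j(z)\le C\e^2t_j^{-N/2-1}.
\]
The error in \eqref{split} contains the free evolution of $v_*$, the bounded sources $h_{k-j}$, the kernel corrections and the other aggregates. The other aggregates contribute $O(t_k)$, because for each of their sources either the elapsed time or the distance to $x$ is bounded below. Let $A\ge2$ be a constant to be fixed.

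\emph{Case $d\ge A\sqrt{t_k}$.} Here $d\ge2\e$ and $t_k\le\ell^2\e^2$, so $\xi_i$ has moved by at most $Ct_k\le\e/4$. Hence $(x-y)\cdot\omega\ge0$ in every term of the sum. Since $a_i$ is a nondegenerate maximum and $x-a_i=d\omega+O(d^2)$, we have $\nabla v_*(x)\cdot\omega\le-cd$. The error is at most $Cd/A$. We fix $A$ so large that \eqref{inward} follows.

\emph{Case $d<A\sqrt{t_k}$.} For $y\in\supp\pi_{i,k-j}$ we have $(x-y)\cdot\omega\ge d-\e-Ct_j\ge-Ct_j$. The outward contributions to \eqref{split} therefore total at most
\[
C+C\sum_{j=1}^k\e^2t_j^{-N/2}\le C\e^{2-N}\ell .
\]
Now take $j=\lceil d^2/(A\e)^2\rceil$. Then $j\le k$, $j\le\ell^2$ and $d^2\le A^2t_j$. For $y\in B(\xi_i(t_{k-j}),\e/2)$ we have $(x-y)\cdot\omega\ge d/4$ and $|x-y|\le2d$. By \eqref{ind}, these points contribute inward at least
\[
c\,\e^2t_j^{-N/2-1}d\ge c\,\e^{1-N}\ell^{-N-2}.
\]
This exceeds $C\e^{2-N}\ell$ for small $\e$, which proves \eqref{inward}.

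\textbf{Step 2. The jump.} By \eqref{inward}, every orbit that starts in the annulus $\e\le|x-\xi_i(t_k)|\le\ell\e$ reaches the inner sphere. Move the part of $S(D_u\e^2)\pi_{i,k-1}$ in the annulus to that sphere. Together with the part already inside, it forms $\pi_{i,k}$.

By \eqref{ker}, the part beyond the annulus is bounded pointwise by $C\e^{-N}e^{-c\ell^2}\le\e^3$. We leave it in place and add it to $S(D_u\e^2)h_{k-1}$, for every $i$, to form $h_k$. Finally, $\pi_{i,k-1}$ has mass at least $m_i/2$ and lies within $2\e$ of $\xi_i(t_k)$. So \eqref{ker} gives the lower bound on $B(\xi_i(t_k),\e/2)$ with $c_0=c_0(N,D_u)$. This proves \eqref{ind}, which implies the convergence.
\end{proof}

\subsection{End of the proof}
Fix $s\in(0,T)$ and a small $\delta$. By \eqref{ae} and Proposition \ref{atoms}, we reach a state \eqref{atomic} before time $2\delta$.

Partition $\Omega$ into finitely many sets of small diameter with nonempty interiors, and partition $[0,T-s]$ into short intervals. The atoms have masses below $\delta$ and total mass above $m_0-\delta$. For each interval we can therefore place them at distinct points so that each set receives its $\rho(t)$-mass up to $O(\delta)$, where $t$ is the left endpoint. We choose a last configuration in the same way for $w$.

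As $N\ge2$, the set of $n$-tuples of distinct points of $\Omega$ is open and connected. So we can join consecutive configurations, starting from $(a_i)$, by Lipschitz curves without collisions that use an arbitrarily small part of the time. Apply Proposition \ref{cage}. Let $\e\to0$, then $\delta\to0$, and then refine the partitions. A diagonal choice gives impulsive trajectories with
\[
u\rightharpoonup\rho\ \text{ on }\Ob\times[0,T-s],\qquad u(T-s)\rightharpoonup w .
\]

Let them be free on $[T-s,T]$. Put $\rho_s(t)=\rho(t)$ for $t<T-s$ and $\rho_s(t)=S(D_u(t-T+s))w$ afterwards. By smoothing, $(u(T),v(T))\to(S(D_us)w,\V[\rho_s](T))$ in $C^2(\Ob)$. The function $\rho_s-\rho$ is bounded and vanishes for $t<T-s$, so $\|\V[\rho_s](T)-\V[\rho](T)\|_{C^1}\le C\sqrt s$. Letting $s\to0$ proves Theorem \ref{T2}.\qed

\section{Proof of the main Theorem \ref{T1}}\label{sec4}

We linearize \eqref{J} around a solution with $J\equiv1$, so that small perturbations of $J$ respect the sign constraint. Say that $\bar v\in C^2(\Ob)$ \emph{has a sink} in a ball $B\Subset\Omega$ if $\nabla^2\bar v\le-cI$ on $\overline B$ for some $c>0$ and $\nabla\bar v$ points strictly inward on $\partial B$. This condition is open in $C^2$.

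\subsection{Observation of one directional derivative}

\begin{lemma}\label{obs}
If $\bar v$ has a sink in $B$, then for $\Lambda\ge1$
\[
\|\varphi\|_2\le e^{C\sqrt\Lambda}\|\nabla\bar v\cdot\nabla\varphi\|_{L^1(B)},\qquad\varphi\in\operatorname{span}\{e_j:0<\lambda_j\le\Lambda\}.
\]
The constant $C$ depends only on $\Omega$, $B$, $c$ and $\|\bar v\|_{C^2}$.
\end{lemma}

\begin{proof}
Let $\|\varphi\|_2=1$ and $q=\nabla\bar v\cdot\nabla\varphi$. Elliptic regularity gives $\|\varphi\|_{C^2}\le C\Lambda^k$ with $k=k(N)$. The flow of $\nabla\bar v$ maps $B$ into itself and contracts it to a point $x_*$ at rate $e^{-cs}$. Integrating along orbits up to time $s$ gives
\[
\|\varphi-\varphi(x_*)\|_{L^\infty(B)}\le s\|q\|_{L^\infty(B)}+C\Lambda^ke^{-cs}.
\]
Since $\varphi$ has mean zero, $\|\varphi-\varphi(x_*)\|_2\ge1$. By \eqref{spec}, the left side above is at least $e^{-C\sqrt\Lambda}$. Taking $s$ to be a large multiple of $\sqrt\Lambda$, we get $\|q\|_{L^\infty(B)}\ge e^{-C'\sqrt\Lambda}$. As $q$ has Lipschitz constant at most $C\Lambda^k$, it follows that $\|q\|_{L^1(B)}\ge e^{-C''\sqrt\Lambda}$.
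\end{proof}

\subsection{Local exact controllability}

\begin{proposition}\label{local}
Let $(\bar u,\bar v)$ be a smooth solution on $\Ob\times[0,\tau]$ with $J\equiv1$. Suppose that $\bar u>0$ and that every $\bar v(t)$ has a sink in the same ball $B$. Every state close enough to $(\bar u,\bar v)(0)$ in $C(\Ob)\times C^1(\Ob)$, with the same cell mass, can be steered by a bounded control $f\ge0$ so that $u(\tau)=\bar u(\tau)$.
\end{proposition}

\begin{proof}
Write $J=1+g$, $U=u-\bar u$ and $V=v-\bar v$, with Fourier coefficients $U_j$ and $V_j$. Then $\langle U\rangle=0$. For $j\ge1$ put $y_j=(U_j,\sqrt{\lambda_j}V_j)$, so that $\|y\|^2=\|U\|_2^2+\|\nabla V\|_2^2$. With $F=g\nabla\bar v+g\nabla V$,
\begin{equation}\label{modes}
y_j'=A_jy_j+\binom{\int_\Omega F\cdot\nabla e_j}{0},\qquad
A_j=\begin{pmatrix}-D_u\lambda_j&\sqrt{\lambda_j}\\ \beta\sqrt{\lambda_j}&-D_v\lambda_j-\alpha\end{pmatrix}.
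\end{equation}
The symmetric part of $A_j$ is at most $(C-c\lambda_j)I$. Hence
\begin{equation}\label{energy}
|e^{tA_j}|\le e^{(C-c\lambda_j)t},\qquad\frac d{dt}\|y\|^2\le C\|y\|^2+C\|F\|_2^2 .
\end{equation}

\textbf{Step 1. Low modes of the linearized system.} The linearized system is \eqref{modes} with $F=g\nabla\bar v$. For $\zeta=(\zeta_j)_{0<\lambda_j\le\Lambda}$ with $\zeta_j\in\R^2$, let $\varphi(s)=\sum(e^{sA_j^\top}\zeta_j)_1e_j$. The form of $A_j$ shows that
\[
|\zeta|\le C\big(\Lambda\|\varphi(0)\|_2+\|\varphi'(0)\|_2\big),\qquad\|\varphi''(s)\|_2\le C\Lambda^2|\zeta| .
\]
With $s_0=\Lambda^{-3}$ and $\Lambda$ large, Taylor's formula yields
\[
\int_0^{s_0}\|\varphi\|_2\,ds\ge cs_0\big(\|\varphi(0)\|_2+s_0\|\varphi'(0)\|_2\big)-Cs_0^3\Lambda^2|\zeta|\ge c's_0^2|\zeta| .
\]
Let $[a,a+2h]\subset[0,\tau]$ with $h\ge\Lambda^{-3}$. By Lemma \ref{obs},
\[
|\zeta|\le e^{C\sqrt\Lambda}\int_a^{a+h}\!\!\int_\Omega|\nabla\bar v(t)\cdot\nabla\varphi(a+h-t)|\,dx\,dt .
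\]
The contribution of $g$ to $\zeta\cdot y(a+h)$ is $\iint g\,\nabla\bar v(t)\cdot\nabla\varphi(a+h-t)$. By the Hahn--Banach theorem, some $g$ on $[a,a+h]$ with $\|g\|_{L^\infty}\le e^{C\sqrt\Lambda}\|y(a)\|$ cancels all modes $\lambda_j\le\Lambda$ of the linearized solution at time $a+h$.

\textbf{Step 2. Iteration.} Use this $g$ in the true system, and take $g=0$ on $[a+h,a+2h]$. Suppose $|g|\le1$. By \eqref{energy}, the true and the linearized solutions are both bounded by $C(\|y(a)\|+\|g\|_{L^\infty})$, and they differ by at most $C\|g\|_{L^\infty}$ times this bound. So there is $C_1\ge1$ such that
\[
\|g\|_{L^\infty}\le e^{C_1\sqrt\Lambda}\|y(a)\|,\qquad
\|y(a+2h)\|\le e^{C_1\sqrt\Lambda}\big(e^{-c\Lambda h}\|y(a)\|+\|y(a)\|^2\big).
\]

Let $q=3/2$. Divide $[0,\tau)$ into intervals $[a_k,a_{k+1})$ of lengths $2h_k=\tau q^{-k}/3$, $k\ge0$, and take $\sqrt{\Lambda_k}=bq^k$ with $b$ large. If $\|y(a_k)\|\le e^{-4C_1bq^k}$, then $|g|\le e^{-3C_1b}$ on the $k$th interval, and
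\[
\|y(a_{k+1})\|\le e^{-cb^2\tau q^k/6}+e^{-7C_1bq^k}\le e^{-6C_1bq^k}=e^{-4C_1bq^{k+1}} .
\]
For small initial errors the induction starts, and it gives $U(\tau)=0$. Moreover,
\[
\|U\|_{L^\infty}\le C\big(\|U(0)\|_\infty+\|V(0)\|_{C^1}+\|g\|_{L^\infty}\big).
\]
Thus $u\ge\frac12\min\bar u$ if $b$ is large and the initial error is small. The control $f=(1+g)/u$ is bounded and nonnegative.
\end{proof}

\subsection{Construction of the reference solution and conclusion}
Fix $a\in\Omega$. Let $\rho=m_0p_\e(\cdot,a)$, independent of time, and $z=\V[\rho]$. By \eqref{ker}, scaling and dominated convergence,
\[
\e^{(N-1)/2}\nabla z(a+\sqrt\e\,\zeta,T)\to\frac{\beta m_0}{D_v}\int_1^\infty\nabla G_t(\zeta)\,dt\qquad\text{in }C^1(\overline B_1)\text{ as }\e\to0 .
\]
For $t\ge1$, $\nabla^2G_t$ is negative definite on $\overline B_1$ and $\nabla G_t$ points inward. We may therefore fix $\e$ so that $z(T)$ has a sink in $B=B(a,\sqrt\e)$.

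There is $s_1>0$ such that the Fourier coefficients satisfy $|w_j|+|z_j(t)|\le Ce^{-s_1\lambda_j}$ for $t\in[T/2,T]$. Let $(a_j,b_j)$ be the first row of $e^{\tau A_j}$. The off-diagonal entries of $A_j$ are positive, so $a_j\ge e^{-D_u\lambda_j\tau}$. Let $(\bar u,\bar v)$ be the solution with $J\equiv1$ on $[T-\tau,T]$ whose data at $T-\tau$ are
\[
\bar v=z(T-\tau),\qquad\langle\bar u\rangle=\langle w\rangle,\qquad\bar u_j=a_j^{-1}\big(w_j-b_j\sqrt{\lambda_j}\,z_j(T-\tau)\big)\quad(j\ge1).
\]
Then $\bar u(T)=w$.

For small $\tau$, all coefficients of $(\bar u,\bar v)(t)$ are bounded by $Ce^{-s_1\lambda_j/4}$. As $\tau\to0$, each of them tends, uniformly in $t$, to the corresponding coefficient of $(w,z(T))$. So the convergence holds in $C^2(\Ob)$. Fix $\tau$ so small that $\bar u>0$ and every $\bar v(t)$ has a sink in $B$.

Apply Theorem \ref{T2} on $[0,T-\tau]$ with the path $\rho$ and the target $\bar u(T-\tau)$. It brings the state arbitrarily close to $(\bar u,\bar v)(T-\tau)$ in $C(\Ob)\times C^1(\Ob)$. Proposition \ref{local} then gives $u(T)=w$.\qed

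\section{Proof of Theorem \ref{T3}}\label{sec5}

Now $\mu\ge0$. A \emph{relaxed trajectory} is a solution of the Neumann problem
\begin{equation}\label{rel}
\partial_t\rho-D_u\Delta\rho+\nabla\cdot F=R(\rho),\qquad\rho(0)=u_0,\qquad z=\V[\rho],
\end{equation}
such that $F\in C_c^\infty(\Omega_T;\R^N)$, $\rho>0$ for $t>0$, and $\nabla z\ne0$ on $\supp F$. The flux $F$ need not be parallel to $\nabla z$.

\subsection{Oscillating sensitivities}

\begin{proposition}\label{osc}
The density of a relaxed trajectory is a uniform limit of densities of trajectories with controls in $C_c^\infty(\Omega_T)$.
\end{proposition}

\begin{proof}
Choose $\chi\in C_c^\infty(\Omega_T;[0,1])$ equal to $1$ on $\supp F$, with $\nabla z\ne0$ on $\supp\chi$. Add the term $-\mu\eta^2\chi^2/2$ to the right side of \eqref{rel}, and keep the names $\rho,z$ for the new solution. As $\eta\to0$, it converges uniformly to the old one, together with $\nabla z$. Hence $\rho$ and $|\nabla z|$ are bounded below on $\supp\chi$, uniformly for small $\eta$. It suffices to approximate the new $\rho$ within $C_N\eta$, where $C_N$ depends only on $N$.

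\textbf{Step 1. Decomposition of the flux.} Let $\kappa=\beta D_u/(2D_v)$. We find $J_0$, finitely many $a_k\in C_c^\infty(\Omega_T)$, all supported in $\supp\chi$, and constant vectors $\xi_k$ with $\xi_k\cdot\nabla z\ne0$ on $\supp a_k$, such that
\begin{equation}\label{dec}
F=J_0\nabla z+\kappa\sum_ka_k^2\frac{\xi_k}{\xi_k\cdot\nabla z},\qquad\sum_ka_k^2=\eta^2\chi^2,\qquad\sum_k|a_k|\le C_N\eta .
\end{equation}
Let $F^\perp$ be the component of $F$ orthogonal to $\nabla z$, and set
\[
P=\frac{\nabla z}{|\nabla z|^2}+\frac{F^\perp}{\kappa\eta^2},\qquad J_0=\frac{F\cdot\nabla z-\kappa\eta^2\chi^2}{|\nabla z|^2}.
\]
Then $F=J_0\nabla z+\kappa\eta^2\chi^2P$ and $P\cdot\nabla z=1$.

At a point of $\supp\chi$, choose a simplex in the hyperplane $\{\xi:\xi\cdot\nabla z=1\}$ with $P$ in its relative interior. Its vertices $\xi_1,\dots,\xi_N$ form a basis of $\R^N$. Near that point, $P=\sum\vartheta_k\xi_k/(\xi_k\cdot\nabla z)$ with smooth $\vartheta_k>0$, and the scalar product with $\nabla z$ shows that $\sum\vartheta_k=1$. Take a partition $\sum\phi_j^2=1$ on $\supp\chi$, subordinate to small cubes whose overlap is bounded in terms of $N$. The amplitudes $\eta\chi\phi_j\sqrt{\vartheta_{j,k}}$ satisfy \eqref{dec}. Since \eqref{dec} is unchanged when a $\xi_k$ is rescaled, we may assume that the lengths $|\xi_k|$ are distinct.

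\textbf{Step 2. An approximate solution.} For large $n$ put $\theta_k=n\xi_k\cdot x$ and
\[
\tilde u=\rho+\sum a_k\cos\theta_k,\qquad\tilde v=z+n^{-2}\sum d_k\cos\theta_k,\qquad J=J_0+n\sum b_k\sin\theta_k,
\]
where $d_k=\beta a_k/(D_v|\xi_k|^2)$ and $b_k=-D_u|\xi_k|^2a_k/(\xi_k\cdot\nabla z)$. The residual in the signal equation is $O(1/n)$ in $L^\infty$.

Let $E$ be the residual in \eqref{J}. Its terms of order $n^2$ cancel by the choice of $b_k$. The non-oscillating part of $J\nabla\tilde v$ is $J_0\nabla z-\frac12\sum b_kd_k\xi_k=F$, and that of $R(\tilde u)$ is $R(\rho)-\mu\eta^2\chi^2/2$. So the non-oscillating terms of $E$ cancel as well. Thus $E$ is a finite sum of terms
\[
n^jc(x,t)e^{in\zeta\cdot x},\qquad j\le1,\quad\zeta\ne0,\quad c\in C_c^\infty(\Omega_T).
\]
Such a term equals $(\partial_t-D_u\Delta)\big(n^{j-2}ce^{in\zeta\cdot x}/(D_u|\zeta|^2)\big)$, up to terms of the same type with smaller $j$. Using this twice gives $\|\Du E\|_{L^\infty}\le C/n$, where $\Du$ is taken with $D=D_u$.

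\textbf{Step 3. Stability, uniformly in $n$.} Make $R$ globally Lipschitz without changing it near the range of $\tilde u$. Let $(u,v)=(\tilde u+U,\tilde v+V)$ be the solution with control $J$. Then
\[
U=-\Du\nabla\cdot(J\nabla V)+\Du\big(R(u)-R(\tilde u)\big)-\Du E .
\]
For large $\gamma$, the signal equation and \eqref{MR} give $\gamma^{1/2}|\nabla V|_\gamma+|\nabla^2V|_\gamma\le C(|U|_\gamma+1/n)$.

Although $J$ has size $n$, we can write $J=\nabla\cdot Y+J_1$ with $Y=-\sum b_k|\xi_k|^{-2}\xi_k\cos\theta_k$, where $Y$ and $J_1$ are bounded independently of $n$. Therefore
\[
J\partial_iV=\nabla\cdot(Y\partial_iV)-Y\cdot\nabla\partial_iV+J_1\partial_iV .
\]
The second line of \eqref{MR} now gives
\[
|U|_\gamma\le C|\nabla V|_\gamma+C\gamma^{-1/2}|\nabla^2V|_\gamma+C\gamma^{-1}|U|_\gamma+C/n\le C\gamma^{-1/2}|U|_\gamma+C/n .
\]

Fix $p>N+2$ and then $\gamma$ large. We obtain that $U$ and $\nabla V$ are $O(1/n)$ in $L^p(\Omega_T)$, so $J\nabla V$ is bounded in $L^p(\Omega_T)$. Hence $U+\Du E$ is bounded in a H\"older space and tends to zero in $L^p$. It follows that $U\to0$ uniformly. For small $\eta$ and large $n$ we have $u>0$ on $\supp J$, and $f=J/u$ is the required control.
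\end{proof}

\subsection{Fast rearrangement}

\begin{lemma}\label{rearr}
Assume \eqref{data}. Let $0\le w\in C(\Ob)$ have mass $m_0$, and let $\e>0$. There is a relaxed trajectory on some interval $[0,t_*]$, $t_*<\e$, whose final state satisfies \eqref{data} and for which
\[
\|\rho(t_*)-w\|_\infty<\e,\qquad\sup_t\|\rho(t)-w\|_\infty\le\|u_0-w\|_\infty+\e .
\]
\end{lemma}

\begin{proof}
We may assume that $w$ is smooth, positive and nonconstant, and that $2\e<\max w-\min w$. Then the final density is automatically nonconstant. Let $\delta>0$ be small, and let $\Omega'\Subset\Omega$ be open and connected with $|\Omega\setminus\Omega'|<\delta$.

\textbf{Step 1. Making the critical points isolated.} Let $(u,v)$ be the free solution. Take $[s_0,s_1]\subset(0,\delta)$ as in \eqref{ae}, with $\|u(t)-u_0\|_\infty<\delta$ for $t\le s_1$. The open set $O=\{\nabla v\ne0\}$ has full measure in $\Omega\times(s_0,s_1)$. The linearization of \eqref{rel} at $F=0$ is
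\[
\partial_tU-D_u\Delta U-R'(u)U=-\nabla\cdot F,\qquad\partial_tV-D_v\Delta V+\alpha V=\beta U,\qquad U(s_0)=V(s_0)=0 .
\]

Take $\zeta\in C_c^\infty(\Omega\times(s_0,s_1])$ with $\zeta(x,s_1)=x_i$ on $\overline{\Omega'}$. Set $U=\beta^{-1}(\partial_t-D_v\Delta+\alpha)\zeta+b(t)$, where $b(s_0)=0$ and $b$ solves the linear differential equation that gives $\partial_tU-D_u\Delta U-R'(u)U$ mean zero. Solving a Neumann problem then produces a bounded $F$ with this response $U$. The corresponding $V$ differs from $\zeta$ by a function of $t$, so $\nabla V(s_1)$ is the $i$th coordinate vector on $\overline{\Omega'}$.

For $p>N+2$ the map $F\mapsto\nabla V(s_1)$ is continuous from $L^p$ to $C(\Ob)$. So there are $F_1,\dots,F_N\in C_c^\infty(O;\R^N)$ whose responses $\nabla V(x,s_1)$ form a basis for every $x\in\overline{\Omega'}$. For small $a\in\R^N$, the flux $\sum a_iF_i$ gives a relaxed trajectory $(\rho_a,z_a)$ with $\|\rho_a(t)-u_0\|_\infty<\delta$, and $(x,a)\mapsto\nabla z_a(x,s_1)$ is a submersion. By the parametric form of Sard's theorem, we can fix $a$ so that all critical points of $z_a(s_1)$ in $\Omega'$ are nondegenerate. Since $N\ge2$, their complement $\Omega''$ in $\Omega'$ is connected.

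\textbf{Step 2. Moving the mass.} Choose $\chi\in C_c^\infty(\Omega'';[0,1])$ with $|\{\chi\ne1\}|<2\delta$. Choose a constant $c$ such that $g=\chi(w+c-\rho(s_1))$ has mean zero; then $c=O(\delta)$. As $\Omega''$ is connected, $g=-\nabla\cdot F_0$ for some $F_0\in C_c^\infty(\Omega'';\R^N)$.

Apply the flux $\tau^{-1}\Theta'((t-s_1)/\tau)F_0$ for a time $\tau$. By the maximum principle, $\rho=\rho(s_1)+\Theta g+O(\tau)$ uniformly, and $z$ stays $C^1$ close to $z(s_1)$. The function $\rho(s_1)+\Theta g$ is pointwise a convex combination of $\rho(s_1)$ and $w+c$. For small $\tau$ the trajectory is therefore relaxed and satisfies $\|\rho-w\|_\infty\le\|u_0-w\|_\infty+C\delta$. At its end, $\|\rho-w\|_1\le C\delta$.

\textbf{Step 3. Smoothing.} Add a free phase of length $s_2$. It increases the uniform distance to $w$ by at most $\omega:=Cs_2+\sup_{t\le s_2}\|S(D_ut)w-w\|_\infty$. At its end this distance is at most $Cs_2^{-N/2}\delta+\omega$. Choose $s_2$ first and then $\delta$.
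\end{proof}

\subsection{End of the proof}
The three conditions on $\rho$ are clearly necessary. Suppose that they hold. Then $\int\rho(t)$ is bounded below by a positive constant, by \eqref{mass}.

For $n\in\mathbb N$ we build a relaxed trajectory $\rho^n$, and write $\theta(t)=\int\rho^n(t)/\int\rho(t)$. At each time $t_k=kT/n$, apply Lemma \ref{rearr} with $w=\theta(t_k)\rho(t_k)$ and $\e=T/n$, and then continue freely until $t_{k+1}$.

We argue as long as $\theta\le2$. The targets then lie in a fixed compact subset of $C(\Ob)$. On each free part, $\rho^n$ therefore stays within $o(1)$ of the last target, uniformly in $k$ as $n\to\infty$. By the second inequality of the lemma, $\rho^n$ is bounded independently of $n$. Hence $\theta$ is uniformly Lipschitz, and consecutive targets differ by $o(1)$. The same inequality now gives $\sup_t\|\rho^n(t)-\theta(t)\rho(t)\|_\infty=o(1)$. Both $\rho^n$ and $\rho$ satisfy \eqref{mass}, so
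\[
|\theta(t)-1|\le C\int_0^t|\theta-1|\,ds+o(1).
\]
By Gr\"onwall's lemma, $\theta$ never reaches $2$ for large $n$, and $\rho^n\to\rho$ uniformly. Proposition \ref{osc} proves the first assertion.

Now let $\mu>0$, $w\ge0$ and $0<\int w<M(T)$. Consider the convex set of continuous $\phi\ge0$ with $\int\phi(t)=1$, $\phi(0)=u_0/m_0$ and $\phi(T)=w/\int w$. The path $\rho=m(t)\phi$ satisfies \eqref{mass} when
\[
\frac1{m(t)}=\frac{e^{-rt}}{m_0}+\mu\int_0^te^{-r(t-s)}\|\phi(s)\|_2^2\,ds .
\]
Taking $\phi$ constant for most of the time makes $m(T)$ close to $M(T)$, and concentrating $\phi$ makes $m(T)$ close to $0$. By continuity, $m(T)=\int w$ for some $\phi$. Thus $w\in\overline{\mathcal R_T}$, and the second assertion follows by taking closures.\qed

\section{Proof of Theorem \ref{T4}}\label{sec6}

\subsection{The obstruction in small time}
Let $T\le1$ and $f\ge0$, and put $Q=\iint_{\Omega_T}u^2$. Constants do not depend on $f$ or $T$. By \eqref{mass}, $\int u(t)\le e^rm_0$ and
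\begin{equation}\label{Q}
\mu Q\le m_0-\int_\Omega u(T)+CT .
\end{equation}
Moreover $\|v(T)-v_0\|_1\le\omega(T)$, where $\omega$ does not depend on $f$ and $\omega(T)\to0$ as $T\to0$.

Let $\psi(v)=v/(1+v)$. Testing the first equation with $\psi(v)$ gives
\[
\frac d{dt}\int u\psi(v)=\int fu\psi'(v)|\nabla v|^2+\int u\big(\psi'(v)(\partial_tv+D_u\Delta v)+D_u\psi''(v)|\nabla v|^2\big)+\int R(u)\psi(v).
\]
The first term is nonnegative and the last is at least $-\mu\|u\|_2^2$. Integration by parts gives
\[
\int\frac{|\nabla v|^4}{(1+v)^2}=\int\frac{\nabla\cdot(|\nabla v|^2\nabla v)}{1+v},
\]
so $\|\psi''(v)|\nabla v|^2\|_2\le C\|\nabla^2v\|_2$ by the Cauchy--Schwarz inequality. By maximal regularity, $\partial_tv$ and $\nabla^2v$ have norms at most $C(1+\sqrt Q)$ in $L^2(\Omega_T)$. Consequently
\begin{equation}\label{mono}
\int u(T)\psi(v(T))\ge\int u_0\psi(v_0)-C(\sqrt Q+Q).
\end{equation}

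Since $u_0>0$ and $v_0$ is not constant, there is a continuous $w_1>0$ of mass $m_0$ with $\int w_1\psi(v_0)<\int u_0\psi(v_0)$. Let $w=(1-\delta)w_1$. If $w$ is in the $L^1$ closure of $\mathcal R_T^+$, then \eqref{Q} and \eqref{mono} imply
\[
\int w_1\psi(v_0)+\|w_1\|_\infty\,\omega(T)\ge\int u_0\psi(v_0)-C\sqrt{\delta+T}.
\]
This fails for a small fixed $\delta>0$ and all small $T$. For small $T$ we also have $\int w<M(T)$. This proves (a).

\subsection{Controllability in large time}
Let $u_*=r/\mu$. Let $\mathcal A$ be the set of $0\le w\in C(\Ob)$ with $\dist(w,\mathcal R_T^+)\to0$ as $T\to\infty$. It is closed and invariant under the free evolution of the density. In particular, $w\in\mathcal A$ whenever the free solution from $w$ lies in $\mathcal A$ for all $t>0$.

\textbf{Step 1. The profile of the free solution.} For the free solution from $(u_0,v_0)$, comparison gives $\|u(t)-u_*\|_\infty\le Ce^{-rt}$, and $v(t)\to\beta u_*/\alpha$ in $C^1(\Ob)$. Let
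\[
U=u-\langle u\rangle,\qquad V=v-\langle v\rangle,\qquad\gamma(t)=\|U(t)\|_2+\|V(t)\|_2>0 .
\]
We claim that $(U,V)/\gamma$ is bounded in $H^1$ for $t\ge1$. If $u_0$ is constant, then $U=0$ and the claim follows from the eigenfunction expansion of $V$.

Otherwise $U(t)\ne0$ for all $t$. Since $R'(u_*)=-r$, we have $\partial_tU-D_u\Delta U+rU=g$ with $\|g\|_2\le Ce^{-rt}\|U\|_2$. The Dirichlet quotient $q=\|\nabla U\|_2^2/\|U\|_2^2$ satisfies
\[
\tfrac12q'\|U\|_2^2=-D_u\|\Delta U+qU\|_2^2-\int g(\Delta U+qU)\le C\|g\|_2^2,
\]
so it is bounded for $t\ge1$. Hence there is $L$ with $\|U(s)\|_{H^1}\le Ce^{L(t-s)}\|U(t)\|_2$ for $1\le s\le t$. By Duhamel's formula, the part of $V(t)$ with $D_v\lambda_j\ge L+1$ has $H^1$ norm at most $C\|U(t)\|_2$. The remaining part lies in a finite-dimensional space. This proves the claim.

\textbf{Step 2. Shaping the signal.} Let $\Psi$ be a finite sum of eigenfunctions with mean zero, and let $s_n\to\infty$. Along a subsequence, $(U,V)(s_n)/\gamma(s_n)$ converges in $L^2$ to a nonzero pair. Use this pair as data for the linear system given by \eqref{J}, with $R(u)$ replaced by $-ru$, and the signal equation. Adding a spatially constant solution to this system does not affect the mean-free parts.

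After one unit of free time the state $(U_1,V_1)$ is smooth and nonzero, and adding a large constant $C_0$ to both components gives \eqref{data}. Apply Theorem \ref{T2} for one unit of time, with growth rate $-r$, a constant target and
\[
\rho(t)=C_0e^{-rt}+\beta^{-1}\big(e^{\alpha(2-t)}S(D_v(t-2))\Psi-e^{-\alpha t}S(D_vt)V_1\big).
\]
Negative times in $S$ make sense on $\Psi$. The mean-free part of $\V[\rho](1)$ is $e^\alpha S(-D_v)\Psi$. Add a third unit of free time. We obtain $0\le J\in C_c^\infty(\Omega\times(1,2))$ for which the mean-free signal at time $3$ is as close to $\Psi$ in $C^2(\Ob)$ as we wish.

Now use this same $J$ in the logistic system, starting at time $s_n$. Subtract the homogeneous solution $(\bar u_n,\bar v_n)$ that has the same means at $s_n$, and divide by $\gamma(s_n)$. The result solves the linear system with $-r$ replaced by $r-\mu(u+\bar u_n)$, which tends to $-r$ uniformly by continuous dependence. It therefore converges to the linear solution, and by parabolic regularity its signal converges in $C^2$ at time $3$. Thus, for large $n$, at time $s_n+3$ the density is uniformly close to $u_*$ and $\nabla v/\gamma(s_n)$ is $C^1$ close to $\nabla\Psi$.

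\textbf{Step 3. Targets of mean $u_*$.} Let $w>0$ be a finite sum of eigenfunctions with mean $u_*$, and let $-\Delta\Psi=w-u_*$. Given $\eta>0$, choose $\chi\in C_c^\infty(\Omega;[0,1])$ depending only on $d=\dist(x,\partial\Omega)$, with $\chi=1$ for $d\ge\eta$ and $d|\chi'(d)|\le\eta$. Since $|\nabla d\cdot\nabla\Psi|\le Cd$ near $\partial\Omega$,
\[
w_\eta:=u_*-\nabla\cdot(\chi\nabla\Psi)=(1-\chi)u_*+\chi w+O(\eta)>0
\]
for small $\eta$.

Given $T_n\to\infty$ and a small $s>0$, apply Step 2 with $s_n=T_n-3-s$. Then apply Lemma \ref{jump} with $J=\chi/\gamma(s_n)$, and continue freely until $T_n$. Along a subsequence, $u(T_n)$ is as close to $w_\eta$ as we wish, provided $s$ is small. Hence $w_\eta\in\mathcal A$.

As $\eta\to0$, $w_\eta$ stays bounded and tends to $w$ in $L^1$. The free solutions therefore converge uniformly at positive times, and $w\in\mathcal A$. By density, $\mathcal A$ contains every continuous $w\ge0$ of mean $u_*$.

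\textbf{Step 4. Targets of smaller mean.} Choose continuous $k_n\ge0$ supported in $B(a,1/n)$, with $a\in\Omega$, such that $w+k_n$ has mean $u_*$. Let $u_n$ and $u$ be the free densities from $w+k_n$ and $w$, and put $d_n=e^{-rt}(u_n-u)$. Then
\[
0\le d_n\le S(D_ut)k_n,\qquad\partial_td_n-D_u\Delta d_n\le-\mu d_n^2 .
\]
So $\int d_n$ is nonincreasing in time and $\iint d_n^2\le C$.

Suppose that $\int d_n(t_0)\ge2c>0$ along a subsequence. By \eqref{ker}, for a large $A$ and all $t\le t_0$, the ball $B(a,1/n+A\sqrt t)$ carries $d_n$-mass at least $c$. Therefore
\[
\iint d_n^2\ge c'\int_0^{t_0}(1/n+A\sqrt t)^{-N}\,dt\to\infty,
\]
because $N\ge2$. This is a contradiction. Hence $d_n(t)\to0$ in $L^1$, and by smoothing uniformly, for every $t>0$. Since $u_n(t)\in\mathcal A$, we get $u(t)\in\mathcal A$ for all $t>0$, and so $w\in\mathcal A$.\qed

\appendix
\section{Proof of Lemma \ref{jump}}\label{app}

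Fix $p>N$. Let $X$ and $X_1$ be the domains of the Neumann Laplacian in $L^p(\Omega)$ and of its square. The space $X$ is an algebra embedded in $C(\Ob)$, and $(u,v)\in X\times X_1$. Because $J$ has compact support, $\mathcal B=\nabla\cdot(J\nabla\,\cdot\,)$ is bounded from $X_1$ to $X$.

Use the control $\tau^{-1}\Theta'(t/\tau)J$ in \eqref{J}, and denote the solution at time $\tau s$ by $(u^\tau(s),v^\tau(s))$, $0\le s\le1$. Put $\tilde u(s)=u-\Theta(s)\mathcal Bv$. We have
\[
v^\tau(s)=e^{-\alpha\tau s}S(D_v\tau s)v+\beta(\mathcal D_\tau u^\tau)(s),\qquad
(\mathcal D_\tau g)(s)=\tau\int_0^se^{-\alpha\tau(s-s')}S(D_v\tau(s-s'))g(s')\,ds' .
\]
By maximal regularity and rescaling, $\mathcal D_\tau:L^p(0,s;X)\to L^p(0,s;X_1)$ is bounded uniformly in $\tau,s\le1$. On the dense subspace $L^p(0,1;X_1)$ it is $O(\tau)$, so it tends to zero strongly. Therefore
\[
\|v^\tau-v\|_{L^p(0,s;X_1)}\le C\|u^\tau-\tilde u\|_{L^p(0,s;X)}+o(1).
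\]

As long as $\|u^\tau-\tilde u\|_X\le1$, the reaction contributes $O(\tau)$ to Duhamel's formula for $u^\tau$. Strong continuity of $S$ on $X$ then gives
\[
\|u^\tau(s)-\tilde u(s)\|_X\le C\|v^\tau-v\|_{L^p(0,s;X_1)}+o(1)\le C\|u^\tau-\tilde u\|_{L^p(0,s;X)}+o(1).
\]
Apply Gr\"onwall's lemma to the $p$th powers. For small $\tau$ the solution exists up to $s=1$, and $u^\tau\to\tilde u$ in $C([0,1];X)$. It follows that $v^\tau(1)\to v$ uniformly. Finally, $\tilde u(s)$ is a convex combination of $u$ and $u^+$, so $u^\tau>0$ for small $\tau$. Dividing the control by the density gives a smooth, compactly supported $f\ge0$.\qed

\end{document}
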